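# Phase Retrieval via Dark Points: Two Masks Suffice for PhaseLift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oversampled two-dimensional diffraction pattern typically vanishes at isolated points. We ask how much of the object is determined by the locations of these *dark points*, and give an exact answer. For almost every object, each dark point contributes a new linear equation until only the unavoidable ambiguities remain. A typical square image with $N$ pixels has about $\pi N/6$ dark points per pattern, so two patterns are enough because $\pi>3$. As a consequence, any two phase masks either give every object a twin, or allow PhaseLift to recover all but an exponentially small fraction of objects exactly. One focused and one defocused pattern suffice, for example. For a fixed object and random masks, we locate the threshold at which dark points determine the object. We also show that a single mask suffices for real images of evenly distributed brightness.

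## 1 Introduction

### 1.1 The problem

Candès, Eldar, Strohmer and Voroninski [1] introduced PhaseLift, which replaces an unknown image $x$ by the matrix $xx^*$ and recovers it from masked diffraction patterns by semidefinite programming. Their experiments treat masks and oversampling as competitors. Without oversampling, they needed six Gaussian masks, or three with reweighting. With oversampling but no mask, PhaseLift fitted the data and returned the wrong image, even for real nonnegative objects.

Oversampling does reveal something that is invisible on the usual frequency grid. It determines the intensity at every frequency, and therefore the points where the intensity vanishes. No phase is missing at such a point, so the measurement there is a linear equation in $x$. This suggests the following question.

> *When do the dark points of a few coded diffraction patterns determine the object?*

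### 1.2 Main approaches to exact recovery

For random masks, PhaseLift recovers any fixed signal with $N$ entries from $O(\log^4N)$ patterns [2]. This was improved to $O(\log^2N)$ in [3] and recently to $O(\log N)$ in [4]. Two masks suffice when they are designed so that relative phases can be read off directly [5].

With oversampling, Fannjiang [6] proved that two random masks determine a complex object and that one determines a real object. These are uniqueness results, and the convergence theory for projection algorithms in this setting is local [7]. We know of no exactness theorem for PhaseLift with two random masks, or with the classical pair of focused and defocused patterns of Misell [8].

### 1.3 Dark points as certificates

Our answer has two ingredients.

* *General position.* The equations supplied by dark points are linearly independent for as long as possible. This needs proof because the object, not the experimenter, chooses the points.
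* *Counting.* The number of dark points in a random pattern is close to $2\pi\sqrt{\det\Sigma}$, where $\Sigma$ is the covariance matrix of the object's energy distribution.

Together they give exact convex recovery of a typical square image from two patterns, which is the smallest possible number. This holds for every pair of phase masks for which recovery is possible at all. The number of samples is $8N$, compared with order $N\log N$ in [4]. Unlike [4], we use oversampling and need the object to be spread out.

### 1.4 Precedents

The mean density of zeros of a Gaussian wave is due to Berry [9]. Wackerman and Yagle [10] and Chen, Fiddy, Liao and Pommet [11] used point zeros of a single pattern to estimate images numerically. Curtis, Oppenheim and Lim [12] reconstructed images from zero crossings, which form curves and supply infinitely many equations. Chen and Hung [13, Proposition 1.6] observed that $N-1$ independent vanishing measurements make PhaseLift exact.

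Our proof of general position differentiates a linear relation among moving points, in the manner of Terracini's lemma (see [14]). Our concentration argument borrows from Nazarov and Sodin [15] the idea of combining stability of zeros with Gaussian concentration. To our knowledge, the general position theorem and the recovery theorems that follow from it are new.

## 2 Methodology

### 2.1 Oversampled structured illumination

Let $T\subset\{0,\dots,n-1\}^2$ be a known support with $N=|T|\ge5$. We assume throughout that $T-T$ generates $\mathbb Z^2$. A *mask* is a vector $w\in\mathbb C^T$ with no zero entry, and a *phase mask* has $|w[t]|=1$ for all $t$. Products and ratios of vectors are taken entrywise.

Given masks $w_1,\dots,w_L$, the diffracted fields of $h\in\mathbb C^T$ are
$$
f_\ell(h;\omega)=\sum_{t\in T}w_\ell[t]\,h[t]\,e^{-i2\pi\langle\omega,t\rangle}=:a_\ell(\omega)^*h,\qquad \omega\in\mathbb T^2=\mathbb R^2/\mathbb Z^2 .
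$$
We observe $|f_\ell(x;\omega)|^2$ on the uniform $2n\times2n$ grid.

Two degeneracies must be excluded.

* The masks are *distinct* if no ratio $w_\ell/w_{\ell'}$ with $\ell\ne\ell'$ is a plane wave $ce^{i2\pi\langle\theta,t\rangle}$. A plane wave merely translates the pattern.
* The masks are *twinned* if $T=\tau-T$ for some $\tau\in\mathbb Z^2$ and every ratio $r=w_\ell/w_1$ obeys $r[t]=c_\ell\,\overline{r[\tau-t]}$ for a constant $c_\ell$, necessarily of modulus one.

When $T=\tau-T$, define
$$
(S_\ell x)[t]=d_\ell[t]\,\overline{x[\tau-t]},\qquad d_\ell[t]=\overline{w_\ell[\tau-t]}\big/w_\ell[t].\tag{2.1}
$$
The objects $x$ and $S_\ell x$ have the same $\ell$th pattern. The masks are twinned exactly when all the $d_\ell$ are proportional. In that case $x$ and $S_1x$ give identical data, and they are not proportional unless $|w_1x|$ is centrally symmetric. Uniqueness then fails for almost every $x$. A single mask on a square is always twinned.

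### 2.2 Lifting

Let $\mathcal A(X)$ list the values $a_\ell(\omega)^*Xa_\ell(\omega)$ on the grid. PhaseLift is the program
$$
\text{minimize }\operatorname{Tr}(X)\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(xx^*),\quad X\succeq0 .
$$
We call it *exact* if $xx^*$ is its only feasible point. *Real PhaseLift* adds the constraint that $X$ be real.

The function $a_\ell(\omega)^*Xa_\ell(\omega)$ is a trigonometric polynomial with frequencies in $\{1-n,\dots,n-1\}^2$. Its value at any $\omega$ is therefore a linear function of $\mathcal A(X)$.

### 2.3 Recovery via dark points

The set of *dark points* and the *dark space* of $x$ are
$$
Z(x)=\{(\ell,\omega):f_\ell(x;\omega)=0\},\qquad
K(x)=\{h:f_\ell(h;\omega)=0\text{ for all }(\ell,\omega)\in Z(x)\}.
$$
We call $x$ *regular* if, at every dark point, the differential of $f_\ell(x;\cdot)$ is an invertible map $\mathbb R^2\to\mathbb C$. Since $(x,\omega)\mapsto f_\ell(x;\omega)$ is a submersion, Sard's theorem shows that almost every $x$ is regular. A regular object has finitely many dark points.

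**Proposition 2.1.** *If $x$ is regular and $K(x)=\mathbb Cx$, then PhaseLift is exact. Moreover, there is a constant $C$, depending on $x$ and the masks, such that*
$$
\|X-xx^*\|_F\le C\,\|\mathcal A(X)-\mathcal A(xx^*)\|_2\qquad\text{for all }X\succeq0 .
$$
*The same holds for real $X$ if $x$ is real and regular and $K(x)\cap\mathbb R^T=\mathbb Rx$.*

**Proof.** Put $\eta=\|\mathcal A(X-xx^*)\|_2$. Write $X-xx^*=X_\perp+xh^*+hx^*$, where $X_\perp\succeq0$ is the compression of $X$ to $x^\perp$. The matrix
$$
Y=\sum_{(\ell,\omega)\in Z(x)}a_\ell(\omega)a_\ell(\omega)^*
$$
is positive semidefinite with kernel $\mathbb Cx$. Hence
$$
\operatorname{Tr}(X_\perp)\le C\operatorname{Tr}\big(Y(X-xx^*)\big)\le C'\eta ,
$$
and so $\|\mathcal A(xh^*+hx^*)\|_2\le C''\eta$.

It remains to show that $\mathcal A$ is injective on matrices of the form $xh^*+hx^*$. Suppose $\operatorname{Re}\big(\overline{f_\ell(x;\cdot)}f_\ell(h;\cdot)\big)\equiv0$ for all $\ell$. Differentiating at a dark point and using regularity gives $f_\ell(h;\omega)=0$ there. Thus $h=\lambda x$. Then $\operatorname{Re}\lambda=0$, and the matrix vanishes. In the real case, use $\operatorname{Re}Y$ and real $h$. ∎

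## 3 Theory

Proposition 2.1 leaves two questions: whether the dark points give independent equations, and whether there are enough of them.

**Theorem 3.1 (general position).** *Fix distinct masks. Almost every $x\in\mathbb C^T$ has the following properties.*

*(a) Any $N-2$ or fewer dark points give linearly independent vectors $a_\ell(\omega)$.*

*(b) If the masks are not twinned and every pattern has a dark point, then*
$$
\dim K(x)=\max\{N-|Z(x)|,\ 1\}.
$$

*(c) If $L=1$ and $|Z(x)|\ge(N-1)/2$, the only $g\in\mathbb R^T$ with $gx\in K(x)$ are the constants.*

The number $N-2$ in (a) is optimal, since $K(x)$ contains $S_1x$ when the masks are twinned.

For a vector $v$ with support $T$, let $\Sigma(v)$ be the covariance matrix of the probability distribution $|v[t]|^2/\|v\|_2^2$ on $T$. Put
$$
\nu(v)=2\pi\sqrt{\det\Sigma(v)} .
$$
We call $v$ *$B$-spread* if $\|v\|_\infty\le B\|v\|_2/n$. This implies $N\ge n^2/B^2$.

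**Theorem 3.2 (counting).** *Let $v$ be $B$-spread with support $T$. Let the $\xi[t]$ be i.i.d., either standard complex Gaussian or uniform on the unit circle. Let $M$ be the number of zeros on $\mathbb T^2$ of $\sum_tv[t]\xi[t]e^{-i2\pi\langle\omega,t\rangle}$. For every $\varepsilon>0$ there are $c,n_0>0$, depending only on $B$ and $\varepsilon$, such that*
$$
\mathbb P\big(M\le\nu(v)-\varepsilon n^2\big)\le e^{-cn^2}\qquad(n\ge n_0).
$$
*In the Gaussian case, $\mathbb EM=\nu(v)$ and $\mathbb E|M-\nu(v)|=o(n^2)$.*

Below, *with overwhelming probability* means with probability at least $1-e^{-cn^2}$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $B$, $\varepsilon$ and $L$.

**Theorem 3.3 (fixed masks).** *Suppose the indicator $1_T$ is $B$-spread. Let $w_1,\dots,w_L$ be distinct phase masks that are not twinned, and let $x$ be uniform on the unit sphere of $\mathbb C^T$. If $L\,\nu(1_T)\ge(1+\varepsilon)N$, then with overwhelming probability $K(x)=\mathbb Cx$ and PhaseLift is exact.*

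For the full square, $\Sigma(1_T)=\frac{n^2-1}{12}I$, so
$$
2\,\nu(1_T)=\frac\pi3\,(N-1).\tag{3.1}
$$
Two masks on the square whose ratio is a plane wave are twinned. We therefore obtain a dichotomy.

**Corollary 3.4 (two patterns).** *There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$, any two phase masks on the $n\times n$ square satisfy one of the following.*

1. *They are twinned, and almost no object is determined by its patterns.*
2. *PhaseLift is exact on all but a fraction $e^{-cn^2}$ of the unit sphere, and the dark points alone determine each of these objects up to a scalar.*

On the square, two phase masks with ratio $r$ are twinned exactly when $r[t]\,r[\tau-t]$ is constant. The second alternative therefore holds for a defocus $r[t]=e^{i\kappa|t|^2}$ with any $\kappa\notin\frac\pi2\mathbb Z$. It even holds when the masks differ only in the sign of one off-center pixel.

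The randomness can also be moved from the object to the masks.

**Theorem 3.5 (fixed objects).** *Let $x$ be $B$-spread with support exactly $T$, and let the masks have i.i.d. standard complex Gaussian entries.*

*(a) If $L\ge2$ and $L\,\nu(x)\ge(1+\varepsilon)N$, then with overwhelming probability $K(x)=\mathbb Cx$ and PhaseLift is exact.*

*(b) If $x$ is real, $L=1$ and $2\nu(x)\ge(1+\varepsilon)N$, then with overwhelming probability $K(x)\cap\mathbb R^T=\mathbb Rx$ and real PhaseLift is exact.*

*(c) Both thresholds are sharp for dark points. If "$\ge(1+\varepsilon)N$" is replaced by "$\le(1-\varepsilon)N$", the space in question has dimension at least $\varepsilon N/2$ with probability tending to one.*

*For almost every such $x$, parts (a) and (b) also hold for uniformly random phase masks.*

By (3.1), part (a) with $L=2$ covers every object of constant modulus on the square. By the law of large numbers, part (b) covers typical images with i.i.d. pixels uniform on $[0,1]$. For these images, adding one mask to the unsuccessful oversampling setup of [1, Section 4.4.3] makes recovery exact.

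### 3.1 Three lemmas

We use two standard facts repeatedly.

* The exceptional sets in Theorem 3.1 are semialgebraic, by the Tarski–Seidenberg theorem. Each therefore has measure zero or contains an open set.
* If a polynomial $P(p,q)$ vanishes at $(p,\bar p)$ for an open set of $p$, then it vanishes identically.

Regular objects form an open set. Near a regular object, the dark points are finitely many smooth functions $(\ell_j,\omega_j(x))$. Write $f_j=f_{\ell_j}$ and $a_j=a_{\ell_j}(\omega_j)$. We call dark points independent when their vectors $a_j$ are linearly independent.

Let $D_j(h):\mathbb R^2\to\mathbb C$ be the differential of $f_j(h;\cdot)$ at $\omega_j$. We identify it with the gradient in $\mathbb C^2$, which is complex linear in $h$. Its determinant
$$
J_j(h)=\operatorname{Im}\big(\overline{\partial_1f_j}\;\partial_2f_j\big)
$$
is a Hermitian form of signature $(1,1)$ in the gradient.

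**Lemma 3.6.** *If dark points $1,\dots,m$ are independent at a regular $x$, then $x\mapsto(\omega_1,\dots,\omega_m)$ is a submersion near $x$.*

**Proof.** Differentiating $f_j(x;\omega_j(x))=0$ in a direction $\dot x$ gives
$$
\dot\omega_j=-D_j(x)^{-1}\,a_j^*\dot x .\tag{3.2}
$$
By independence, the numbers $a_j^*\dot x$ can be prescribed freely. ∎

**Lemma 3.7.** *Fix labels $\ell_1,\dots,\ell_m$. For an open dense set of $(\omega_1,\dots,\omega_m)$, and every nonempty $I\subset\{1,\dots,m\}$, the space*
$$
\{h:\ f_j(h;\omega_j)=0\text{ for all }j,\quad D_j(h)=0\text{ for }j\in I\}
$$
*has dimension at most $\max\{0,\ N-m-|I|-1\}$.*

**Proof.** The condition is open, so it suffices to prove density for a fixed $I$. We choose the points one at a time in prescribed open sets, beginning with a point of $I$. This first point imposes three independent conditions, because $T$ is not contained in a line.

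Let $V$ be the space left at some later stage. The field of a nonzero $h$ vanishes on no open set. So if $V\neq0$, a suitably chosen zero lowers $\dim V$ by one.

Suppose next that $h,h'\in V$ are independent. The ratio of their fields is constant on no open set. Every open set therefore contains a point where this ratio is defined and has nonzero gradient. No nontrivial combination of $h$ and $h'$ has both value and gradient zero there. Thus each further point of $I$ can be chosen to lower $\dim V$ by at least two, or to reduce $V$ to zero. ∎

Call a set of dark points a *circuit* if it is dependent and all its proper subsets are independent. The next lemma is the main step. It shows that a circuit which persists under perturbation ties together the gradients at all of its points.

**Lemma 3.8.** *Suppose dark points $1,\dots,k$ form a circuit throughout an open set $O$ of regular objects. Let $x\in O$ and $H=\{h:a_j^*h=0,\ j\le k\}$. There are linear functionals $\alpha,\beta$ on $H$ and numbers $u_j$ of modulus one such that*
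$$
D_j(h)=\alpha(h)\,D_j(x)+\beta(h)\,u_j\,\overline{D_j(x)}\qquad(h\in H,\ j\le k).\tag{3.3}
$$
*In particular, the $D_j$ have the same kernel on $H$, and the $J_j$ have the same zero set on $H$.*

**Proof.** For $y\in O$ there is a unique relation
$$
\sum_{j\le k}\mu_j(y)\,f_j(h;\omega_j(y))=0\qquad\text{for all }h\in\mathbb C^T
$$
with $\mu_k=1$. Its coefficients are smooth by Cramer's rule, and they are nonzero by minimality.

Fix $h\in H$ and differentiate at $y=x$ in a direction $\dot x$. The terms containing $\dot\mu_j$ vanish because $h\in H$. By (3.2),
$$
\sum_j\mu_j\,D_j(h)D_j(x)^{-1}\zeta_j=0,\qquad\zeta_j=a_j^*\dot x .
$$
As $\dot x$ varies, $\zeta$ fills the complex hyperplane $\sum_j\mu_j\zeta_j=0$.

Write the real-linear map $D_j(h)D_j(x)^{-1}$ as $z\mapsto\alpha_jz+\beta_j\bar z$. Applying the last identity to $\zeta$ and to $i\zeta$ shows that both
$$
\sum_j\mu_j\alpha_j\zeta_j\qquad\text{and}\qquad\sum_j\overline{\mu_j\beta_j}\,\zeta_j
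$$
vanish on the hyperplane. Each is therefore a multiple of $\sum_j\mu_j\zeta_j$. Hence $\alpha_j=\alpha$ and $\beta_j=\beta\,\bar\mu_j/\mu_j$, with $\alpha$ and $\beta$ independent of $j$. This is (3.3).

By regularity, $D_j(x)$ and $\overline{D_j(x)}$ form a basis of $\mathbb C^2$. So $\alpha$ and $\beta$ are linear in $h$, and $D_j(h)=0$ exactly when $\alpha(h)=\beta(h)=0$. Finally, $J_j(h)=(|\alpha(h)|^2-|\beta(h)|^2)J_j(x)$. ∎

### 3.2 Proof of Theorem 3.1

**Part (a).** Suppose (a) fails on an open set. We may assume that this set consists of regular objects with smoothly labeled dark points. Each set of labels is dependent on a relatively closed set of objects, and there are finitely many sets of labels. So some $k\le N-2$ dark points are dependent throughout an open set $O$.

Take $k$ minimal. Smaller sets of labels are then dependent only on nowhere dense sets. After shrinking $O$, the $k$ points form a circuit throughout $O$.

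We have $k\ge3$. Indeed, no $a_\ell(\omega)$ is zero. If $a_\ell(\omega)$ and $a_{\ell'}(\omega')$ are proportional, then $\ell=\ell'$ because the masks are distinct, and $\omega=\omega'$ because $T-T$ generates $\mathbb Z^2$.

By Lemma 3.6 we can choose $x\in O$ so that $(\omega_1,\dots,\omega_{k-1})$ satisfies Lemma 3.7. The space $H$ of Lemma 3.8 has dimension $N-k+1$. Hence $\ker\alpha\cap\ker\beta$ has dimension at least $N-k-1\ge1$. Its elements have vanishing value and gradient at every point of the circuit. Lemma 3.7 with $m=|I|=k-1$ gives
$$
N-k-1\le N-2k+1 .
$$
Thus $k\le2$, a contradiction.

**Part (b).** When $|Z(x)|\le N-2$, the formula follows from (a). Suppose, then, that on an open set $O$ of regular objects satisfying (a), every pattern has a dark point, $|Z(x)|\ge N-1$ and $\dim K(x)\ge2$. We show that the masks are twinned.

By (a), $\dim K(x)=2$ on $O$. Any $N-2$ dark points cut out $K(x)$, and any $N-1$ form a circuit.

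*Step 1: move one dark point.* Fix $\ell$. Choose dark points $0,1,\dots,N-3$, with point $0$ in pattern $\ell$. Take $x\in O$ with the following properties:

* $(\omega_1,\dots,\omega_{N-3})$ satisfies Lemma 3.7;
* $x$ has no zero entry;
* the Laurent polynomial $P(z)=\sum_tw_\ell[t]x[t]z^t$ is irreducible.

Almost every Laurent polynomial with a given noncollinear support is irreducible [6, Theorem 2 and Remark 2]. Together with Lemma 3.6, this shows that such $x$ are dense in $O$.

Let $V$ be the three-dimensional space cut out by points $1,\dots,N-3$. By Lemma 3.7, the maps $D_1,D_2:V\to\mathbb C^2$ have one-dimensional kernels $\mathbb Cv_1$ and $\mathbb Cv_2$, and these kernels differ. Complete them to a basis $v_0,v_1,v_2$ of $V$, and put $F_i=f_\ell(v_i;\cdot)$.

By Lemma 3.6, for each $\omega$ near $\omega_0$ there is a $y\in O$ whose dark point $0$ lies at $\omega$ and whose dark points $1,\dots,N-3$ are those of $x$. Its dark space is
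$$
H_\omega=\{h\in V:f_\ell(h;\omega)=0\}.
$$
Apply Lemma 3.8 at $y$. Since $D_1$ and $D_2$ have the same kernel on $H_\omega$, neither $v_1$ nor $v_2$ lies in $H_\omega$. That is, $F_1(\omega)$ and $F_2(\omega)$ are nonzero. Moreover, $J_1$ and $J_2$ have the same zeros on $H_\omega$.

*Step 2: find a real structure.* Consider the vectors $h=v_0+z_2v_1+z_1v_2$. The value $J_1(h)$ depends only on $z_1$, and it vanishes exactly on a circle or line $\Gamma_1\subset\mathbb C$. Likewise $J_2(h)=0$ means $z_2\in\Gamma_2$, where $\Gamma_2$ is a circle or line. Neither curve depends on $\omega$.

The condition $h\in H_\omega$ reads
$$
z_2=\rho_0(\omega)+\rho_1(\omega)z_1,\qquad\rho_0=-F_0/F_1,\quad\rho_1=-F_2/F_1 .
$$
By Step 1, this invertible affine map carries $\Gamma_1$ onto $\Gamma_2$.

The function $f_\ell(x;\cdot)/F_1$ is an affine function of $(\rho_0,\rho_1)$, and its differential at $\omega_0$ is invertible. Hence $\omega\mapsto(\rho_0,\rho_1)$ has real rank two at $\omega_0$. The complex affine maps between two given circles form a manifold of real dimension one. So $\Gamma_1$ and $\Gamma_2$ must both be lines.

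After rescaling $v_1,v_2$ and adding multiples of them to $v_0$, both lines are the real axis. Then $\rho_0$ and $\rho_1$ are real near $\omega_0$. Let $x'\in V$ be obtained by conjugating the coordinates of $x$ in this basis. Near $\omega_0$,
$$
f_\ell(x';\cdot)/F_1=\overline{f_\ell(x;\cdot)/F_1}.
$$
It follows that $x'\in H_{\omega_0}=K(x)$. By analyticity, $|f_\ell(x';\cdot)|^2=|f_\ell(x;\cdot)|^2$ everywhere. Also $x'\notin\mathbb Cx$, since $J_0(x')=-J_0(x)\ne0$.

*Step 3: identify the twin.* We use the classical factorization argument [16]. Let $Q$ be the Laurent polynomial of $w_\ell x'$, and write $P^*(z)=\overline{P(1/\bar z)}$. Then $QQ^*=PP^*$. By unique factorization, $Q$ is a monomial times $P$ or a monomial times $P^*$.

Now $P$ has support exactly $T$, and $Q$ is supported in $T$. The first case would force $x'\in\mathbb Cx$. So the second holds: $T=\tau-T$ for a unique $\tau$, and $x'$ is a nonzero multiple of $S_\ell x$.

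Thus $S_\ell x\in K(x)$ on a dense subset of $O$, and by continuity on all of $O$. This holds for every $\ell$. Since $\dim K(x)=2$, the vectors $x,S_1x,S_\ell x$ are dependent throughout $O$.

The $3\times3$ minors expressing this are polynomials in $(x,\bar x)$. They therefore still vanish when $\bar x$ is replaced by the all-ones vector. By (2.1), the vectors $x,d_1,d_\ell$ are dependent for every $x$. Hence $d_\ell$ is proportional to $d_1$, and the masks are twinned.

**Part (c).** Absorbing the mask into $x$, assume $w_1=1$. Suppose (c) fails on an open set $O$ of regular objects that satisfy (a) and have no zero entry.

Select $k=\lceil(N-1)/2\rceil\le N-2$ dark points. Each $k\times k$ minor of the matrix $(e^{-i2\pi\langle\omega_j,t\rangle})_{j\le k,\,t\in T}$ is a nonzero trigonometric polynomial in the $\omega_j$. By Lemma 3.6, there is an object in $O$ for which none of these minors vanishes.

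Let $V$ be the kernel of that matrix, and let $d=N-k$ be its dimension. Then $2d-1\le N$, and a nonzero vector of $V$ has at most $d-1$ zero entries. For $(p,q)\in V\times\overline V$, define
$$
\Lambda_{p,q}:V\times\overline V\to\mathbb C^T,\qquad\Lambda_{p,q}(h,h')=qh-ph' .
$$

For $p$ in the nonempty open subset $O\cap V$ of $V$, there is a nonconstant real $g$ with $gp\in V$. The kernel of $\Lambda_{p,\bar p}$ then contains the independent vectors $(p,\bar p)$ and $(gp,g\bar p)$. Since minors are polynomials, $\dim\ker\Lambda_{p,q}\ge2$ for all $(p,q)$.

Choose disjoint sets $T_1,T_2\subset T$ of size $d-1$. Take a nonzero $p\in V$ vanishing on $T_1$ and a nonzero $q\in\overline V$ vanishing on $T_2$. They have no other zeros, and they are unique up to scalars.

If $qh=ph'$, then $h$ vanishes on $T_1$ and $h'$ vanishes on $T_2$. So $h=\lambda p$ and $h'=\lambda'q$. An index outside $T_1\cup T_2$ gives $\lambda=\lambda'$. The kernel is one-dimensional, a contradiction. ∎

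### 3.3 Proof of Theorem 3.2

**The Gaussian mean.** Let $F_\mu$ be the stationary circular complex Gaussian field on $\mathbb R^2$ with covariance $\int e^{-i2\pi\langle u,s\rangle}d\mu(s)$. Here $\mu$ is a compactly supported probability measure with invertible covariance matrix $\Sigma_\mu$.

We use the Kac–Rice formula [17, Theorem 6.2 and Proposition 6.5]. It states that the zeros of $F_\mu$ are almost surely nondegenerate, and that their mean number per unit area is
$$
\frac1\pi\,\mathbb E\big[\,|\det DF_\mu(0)|\ \big|\ F_\mu(0)=0\big].
$$

Multiplying by a plane wave, we may assume that $\mu$ is centered. The gradients of the real and imaginary parts at $0$ are then independent $\mathcal N(0,2\pi^2\Sigma_\mu)$ vectors, independent of $F_\mu(0)$. A standard real Gaussian $2\times2$ matrix has mean absolute determinant one. The density of zeros is therefore $2\pi\sqrt{\det\Sigma_\mu}$. In particular, $\mathbb EM=\nu(v)$ in the Gaussian case.

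**A Lipschitz count.** Let $U=[0,1]^2$. For a continuous $G:U\to\mathbb C$, let $z(G)$ be its number of zeros in the interior of $U$. Put
$$
\psi_R(G)=\inf_{G'\in C(U)}\big\{\min(z(G'),R)+R\,\|G-G'\|_\infty\big\}.
$$
This functional is $R$-Lipschitz, increases with $R$, and satisfies $0\le\psi_R\le\min(z,R)$.

A nondegenerate zero has nonzero local degree, so it survives small uniform perturbations. Hence $\psi_R(F_\mu)\uparrow z(F_\mu)$ almost surely.

Normalize $\|v\|_2=1$ and set
$$
F(u)=\sum_tv[t]\xi[t]e^{-i2\pi\langle u,t\rangle/n},\qquad\mu_v=\sum_t|v[t]|^2\delta_{t/n}.
$$
We claim that there are $R$ and $n_0$, depending only on $B$ and $\varepsilon$, such that
$$
\mathbb E\,\psi_R(F)\ge\nu(v)/n^2-\varepsilon/2\qquad(n\ge n_0).\tag{3.4}
$$

Otherwise (3.4) fails along a sequence with $R,n\to\infty$. Pass to a subsequence along which $\mu_v$ converges weakly to some $\mu$. This limit has density at most $B^2$, so $\Sigma_\mu$ is invertible. Moreover, $\nu(v)/n^2\to2\pi\sqrt{\det\Sigma_\mu}$.

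We have $\|v\|_\infty\to0$, $\mathbb E\xi[t]=\mathbb E\xi[t]^2=0$ and $\mathbb E|\xi[t]|^2=1$. By Lindeberg's theorem, the finite-dimensional distributions of $F$ converge to those of $F_\mu$. The quantities $\mathbb E\|F\|_{H^2(U)}^2$ are bounded, and $H^2(U)$ embeds compactly in $C(U)$. So $F\to F_\mu$ in law in $C(U)$.

For each fixed $R'$ we obtain $\liminf\mathbb E\psi_R(F)\ge\mathbb E\psi_{R'}(F_\mu)$. As $R'\to\infty$, the right side increases to $2\pi\sqrt{\det\Sigma_\mu}$. This contradiction proves (3.4).

**Concentration.** Put
$$
\Psi(\xi)=\sum_{k\in\{0,\dots,n-1\}^2}\psi_R\big(F(k+\cdot)\big)\le M .
$$
The field $F$ is stationary, so (3.4) gives $\mathbb E\Psi\ge\nu(v)-\varepsilon n^2/2$.

Let $G$ be the difference of the fields belonging to $\xi$ and $\xi'$. Sobolev's inequality, the Cauchy–Schwarz inequality and Parseval's identity give
$$
|\Psi(\xi)-\Psi(\xi')|\le R\sum_k\|G\|_{C(k+U)}\le CRn\,\|G\|_{H^2([0,n]^2)}\le C'RBn\,\|\xi-\xi'\|_2 .
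$$

In both models, $\xi$ is a Lipschitz function of a standard real Gaussian vector $\gamma$, with an absolute constant. For uniform phases, take $\xi[t]=e^{i2\pi\Phi(\gamma_t)}$, where $\Phi$ is the normal distribution function. Gaussian concentration yields
$$
\mathbb P\big(\Psi\le\mathbb E\Psi-\varepsilon n^2/2\big)\le e^{-cn^2},
$$
which proves the tail bound.

In the Gaussian case, write $\nu=\nu(v)$. Then
$$
\mathbb E|M-\nu|=2\,\mathbb E(\nu-M)_+\le2\varepsilon n^2+2\nu e^{-cn^2}.
$$
Since $\nu\le2\pi n^2$ and $\varepsilon$ is arbitrary, this is $o(n^2)$. ∎

### 3.4 Proof of Theorems 3.3 and 3.5

In Theorem 3.3 we may take $x$ to be standard complex Gaussian, by homogeneity. Each $w_\ell x$ is then standard Gaussian too. Moreover,
$$
\nu(1_T)-N/L\ge\varepsilon N/L\ge\varepsilon n^2/(LB^2).
$$
By Theorem 3.2 and a union bound, with overwhelming probability every pattern has at least $N/L$ dark points. No independence between patterns is needed. Theorem 3.1(b) gives $K(x)=\mathbb Cx$, and Proposition 2.1 gives exactness.

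For Theorem 3.5, regard $p=w_1x$ as the object and $1,w_2/w_1,\dots,w_L/w_1$ as the masks. This preserves the dark points and multiplies the dark space by $w_1$. The vector $p$ and the ratios have a joint density. When $L\ge2$, the new masks are almost surely distinct and not twinned. By Fubini's theorem, regularity and the conclusions of Theorem 3.1 hold almost surely.

Part (a) now follows from the same count as above. In part (b), the count gives at least $N/2$ dark points, and we apply Theorem 3.1(c) to $p$ with $g=h/x$. Part (c) follows from $\mathbb E|M-\nu(x)|=o(n^2)$ and the bounds
$$
\dim_{\mathbb C}K(x)\ge N-|Z(x)|,\qquad\dim_{\mathbb R}\big(K(x)\cap\mathbb R^T\big)\ge N-2|Z(x)| .
$$

Finally, consider uniformly random phase masks. Theorem 3.2 supplies the same counts. For (a), the masks are almost surely distinct and not twinned. By Fubini's theorem, for almost every $x$ the conclusions of Theorem 3.1 and regularity then hold almost surely. For (b), the preimage of a null set under $(x,w)\mapsto wx$, with $x$ real, is null by polar coordinates. Fubini's theorem applies again. ∎

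### 3.5 Extensions

**Other shapes.** Let $\Omega\subset[0,1)^2$ be Jordan measurable with positive area, and let $T=n\Omega\cap\mathbb Z^2$. Then
$$
\frac{\nu(1_T)}N\longrightarrow\frac{2\pi\sqrt{\det\Sigma_\Omega}}{|\Omega|},
$$
where $\Sigma_\Omega$ is the covariance matrix of the uniform distribution on $\Omega$.

This limit is at least $1/2$, with equality only for ellipses, up to null sets. Indeed, the ratio is affine invariant, so we may assume that $\Sigma_\Omega$ is scalar. Among sets of given area, the disc uniquely minimizes the second moment, and its ratio is $1/2$.

Theorem 3.3 therefore applies with **two masks for every shape other than an ellipse**, and with three masks for every shape.

**Binary masks.** Some experiments in [1] use masks whose entries are $0$ or $1$ with equal probability. Let $T$ be the set of open pixels of one such mask. With probability tending to one, $T-T$ generates $\mathbb Z^2$, the set $T$ is not centrally symmetric, and
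$$
N=\big(\tfrac12+o(1)\big)n^2,\qquad\nu(1_T)=\big(\tfrac\pi6+o(1)\big)n^2 .
$$
Since $\pi/6>1/2$, Theorem 3.3 applies with $L=1$. From one oversampled pattern, PhaseLift recovers all the pixels of a typical object that the mask lets through, up to global phase.

## 4 Discussion

A typical square image has enough dark points in one pattern to fix about 52% of its degrees of freedom. A second pattern, or a mask together with real-valuedness, doubles the number of equations, and Theorem 3.1 shows that none is wasted.

Several questions remain. The thresholds in Theorem 3.5 are sharp for recovery from dark points, but we have not shown that PhaseLift fails below them, since it also uses the nonzero intensities. Our count does not decide the critical case of an elliptical support with two masks.

Finally, we have not bounded the stability constant in Proposition 2.1 in terms of $n$. No bound can hold uniformly over all the masks in Corollary 3.4, because they may be arbitrarily close to twinned. For random masks, it is open whether the constant is polynomial in $n$.
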